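# Closures of Gaussian RBF networks with $k$ hidden units: the sharp order of derivatives and the threshold $k=d+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform limits on the $d$-dimensional cube of Gaussian RBF networks with $k$ hidden units and unrestricted weights, centroids and widths. For all $d$ and $k$ we reduce membership in the closure to semialgebraic conditions, and we show that $m$ merging units produce parameter derivatives of order at most $m-1$, which is sharp. The closure equals the set of Gaussian units with approximately simultaneously diagonalizable $k\times k$ matrix parameters if and only if $k\le d+1$. For $d\ge2$, $k\le d+1$, and centroids and positive widths in a compact set, this description extends to every non-polynomial analytic radial function. For $d\ge 2$ we also find all perceptrons in the Gaussian closures, and show that a ReLU whose kink crosses the cube lies at distance of exact order $1/k$ from them.

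## 1 Introduction

A feedforward network of fixed size can approximate arbitrarily well some functions that it cannot compute. Its hidden units may merge while their output weights diverge, or they may leave every bounded set of parameters. The limits obtained in this way are the functions for which higher accuracy costs no additional units. So they have to be known before the complexities of two types of networks can be compared.

Kůrková [9] posed this problem for Gaussian radial-basis-function (RBF) networks. Her Theorem 3.1 states that every limit is a sum of a network, a constant, and unmixed derivatives of units with respect to their parameters. That statement needs a correction. The function $e^{x_1}=\lim_n e^{x_1-\|x\|^2/n}$ is a limit of one-unit networks, yet it is not of the stated form, because its analytic continuation is unbounded on $\mathbb R^d$. Mixed derivatives occur as well. The theories of exponential sums [2] and of flat RBF interpolation [5] suggest the right shape, namely polynomials times Gaussians or exponentials. The harder question is *which* polynomials a given number of units can produce.

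The closest earlier work is by Fernández and Zuazua [6], who treat units with one fixed common width. They bound the polynomials in every dimension and determine them in the plane. Their count uses the linear independence of the derivatives of a Gaussian with respect to its centroid. When widths vary, the heat equation makes the parameter derivatives linearly dependent. Derivatives of low order can then cancel and might expose derivatives of higher order.

Here we show that these cancellations never raise the order above $m-1$ for $m$ merging units. They nevertheless create new limits, and do so exactly when $k\ge d+2$. For $k\le d+1$ we describe the closure by a matrix formula. When $d\geq2$ and the inner parameters lie in a compact set, the formula holds for all non-polynomial analytic radial functions.

Section 2 fixes notation and recalls known results. Section 3 contains the theorems on closures, and section 4 compares RBF units with perceptrons. Complete proofs are in the Appendix.

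## 2 Networks and derivatives with respect to parameters

As in [9], $\mathcal F_d(\psi,k)$ is the set of functions $\sum_{j=1}^k w_j\psi(\|x-c_j\|/b_j)$ on $I^d=[0,1]^d$, where $w_j\in\mathbb R$, $c_j\in\mathbb R^d$ and $b_j>0$. We write $\gamma(s)=e^{-s^2}$, and $cl$ denotes uniform closure on $I^d$. For $\theta=(v,a)\in\mathbb R^d\times\mathbb R$ put
$$X(x)=(x,-x\cdot x),\qquad e_\theta(x)=e^{\theta\cdot X(x)}=e^{v\cdot x-a\,x\cdot x},\qquad \Theta=\{(v,a):a\ge0\}.$$
The dot product is extended bilinearly to $\mathbb C^d$. Up to positive factors, the Gaussian units are the $e_\theta$ with $a>0$, where $\theta=(2c/b^2,1/b^2)$.

An *$m$-term sum* is a real linear combination of at most $m$ functions $e_\theta$ with $\theta\in\mathbb R^{d+1}$. A sequence of $m$-term sums is *merging* if all its parameters $\theta$ tend to $0$.

For distinct $\theta_i$ and polynomials $p_i$,
$$\sum_i p_ie_{\theta_i}=0\quad\text{implies that all }p_i=0. \tag{1}$$
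Otherwise one term would dominate all the others along a generic ray (compare [10]).

The *order* $\operatorname{ord}p$ of a nonzero polynomial $p$ is the least degree of a polynomial $P$ in $d+1$ variables with $p=P\circ X$. Since $P(\partial_\theta)e_\theta=(P\circ X)e_\theta$, it is the least order of parameter derivatives needed to express $pe_\theta$. For $a>0$ one may equally differentiate with respect to $c$ and $b$. Always $\deg p\le2\operatorname{ord}p$, and for $d=1$ we have $\operatorname{ord}p=\lceil\deg p/2\rceil$.

Let $\mathcal D(P)$ be the span of $P$ and all its partial derivatives. By [6, Proposition 2.3], a limit in $H^1(\mathbb R^d)$ of combinations of $k$ translates of a fixed Gaussian $G$ has the form $\sum_iP_i(\partial)G(\cdot-c_i)$ with $\sum_i\dim\mathcal D(P_i)\le k$. The converse holds for $d=2$ [6, Proposition 2.4].

## 3 Closures of sets of functions computable by RBF networks with $k$ hidden units

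We begin with a limit that exploits the free widths. Put $q_\varepsilon=\varepsilon\sum_{l=1}^d x_l/l+\varepsilon^2\|x\|^2/2$. Taylor expansion gives
$$\sum_{l=1}^d l\,x_l^3=\lim_{\varepsilon\to0}\frac6{\varepsilon^3}\left(\sum_{l=1}^d\frac{e^{\varepsilon lx_l}-1}{l^2}-\frac{e^{\varepsilon^2q_\varepsilon}-1}{\varepsilon^2}\right).\tag{2}$$
Only $d+2$ terms are used, although the derivative space of this cubic has dimension $2d+2$.

Let $\mathcal P_d(m)$ be the set of limits of the Taylor polynomials of degree $2m-2$, at the origin, of merging sequences of $m$-term sums. These Taylor coefficients are polynomials in the weights and parameters. By the Tarski–Seidenberg theorem, $\mathcal P_d(m)$ is therefore a semialgebraic set, with a description computable from $d$ and $m$.

**Theorem 3.1** *Let $d,k$ be positive integers. Then $f\in cl(\mathcal F_d(\gamma,k))$ if and only if*
$$f=\sum_i p_ie_{\theta_i}$$
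*with distinct $\theta_i\in\Theta$, nonzero $p_i\in\mathcal P_d(m_i)$ and $\sum_im_i\le k$. In this case*
$$\sum_i(\operatorname{ord}p_i+1)\le k.\tag{3}$$
*Every choice of points $\theta_i$ and of orders satisfying (3) occurs. For $d=1$, inequality (3) is also sufficient.*

For $d\ge2$, inequality (3) is stronger than the degree bound $\deg p_i\le 2k-2$ that it implies. For instance, $x_1^n$ then has order $n$ and needs $n+1$ units, whereas $\lceil n/2\rceil+1$ units suffice on the line.

For a closed set $K\subseteq\mathbb R^{d+1}$, call a $(d+1)$-tuple of real $k\times k$ matrices *$K$-admissible* if it is a limit of tuples that have a common real eigenbasis and all joint eigenvalues in $K$. Such matrices commute and have real spectra. Over $\mathbb C$, approximate simultaneous diagonalizability was used by de Boor and Shekhtman [1] to describe limits of Lagrange projectors. Let $\mathcal M_d(k)$ be the set of functions
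$$u^T\exp\Big(\sum_{l=1}^dx_lV_l-\|x\|^2A\Big)w,$$
where $u,w\in\mathbb R^k$ and $(V_1,\dots,V_d,A)$ is $\Theta$-admissible.

**Theorem 3.2** *For all positive integers $d,k$ we have $\mathcal M_d(k)\subseteq cl(\mathcal F_d(\gamma,k))$. Equality holds if and only if $k\le d+1$.*

The equality is not special to the Gaussian. An even real-analytic function on $\mathbb R$ can be written as $\psi(s)=\phi(s^2)$, with $\phi$ analytic near $[0,\infty)$.

**Theorem 3.3** *Let $\psi(s)=\phi(s^2)$ be real-analytic on $\mathbb R$ and not a polynomial. Let $d\ge2$, $k\le d+1$, and let $K\subset\mathbb R^d\times(0,\infty)$ be nonempty and compact. The closure of the set of networks in $\mathcal F_d(\psi,k)$ with all $(c_j,b_j^{-2})\in K$ consists exactly of the functions*
$$u^T\phi\Big(A\sum_{l=1}^d(x_l-C_l)^2\Big)w,$$
*where $u,w\in\mathbb R^k$ and $(C_1,\dots,C_d,A)$ is $K$-admissible.*

For $d\ge2$ and $k\geq d+2$, the criterion of Theorem 3.1 remains exact, but we have no closed formula for the whole closure.

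## 4 Rates of approximation of perceptrons

It was concluded in [9] that no perceptron belongs to $cl(\mathcal F_d(\gamma,k))$. The next theorem finds all the exceptions for $d\ge2$, together with the exact number of units they need.

**Theorem 4.1** *Let $n_1,\dots,n_r\in\mathbb R^d$ be linearly independent, where $2r\le d$, and let $f(x)=F(n_1\cdot x,\dots,n_r\cdot x)$. If $f\in cl(\mathcal F_d(\gamma,k))$, then on the image of $I^d$*
$$F(y)=\sum_iP_i(y)e^{\lambda_i\cdot y},\qquad\sum_i\dim\mathcal D(P_i)\le k,$$
*with polynomials $P_i$ and distinct $\lambda_i\in\mathbb R^r$. For $r\le2$ the converse holds.*

For one perceptron the condition reads $\sum_i(\deg P_i+1)\le k$. In particular, it excludes every nonconstant activation that is analytic and bounded on $\mathbb R$. For activations with a kink we can also measure the distance from the closure.

**Theorem 4.2** *Let $d\ge2$, $r\ge1$, $v\ne0$ and $J=\{v\cdot x+b:x\in I^d\}$. Let $\sigma\in C^{r-1}(J)$ be of class $C^r$ on each of finitely many closed intervals covering $J$, and let $\sigma^{(r)}$ jump at an interior point of $J$. Then there are $c,C>0$ such that for all $k\geq1$*
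$$c\,k^{-r}\le\inf_{g\in\mathcal F_d(\gamma,k)}\ \sup_{x\in I^d}|\sigma(v\cdot x+b)-g(x)|\le C\,k^{-r}.$$

So the ReLU has rate $1/k$ in every dimension $d\ge2$. For $d=1$ its rate is $\exp(-(\pi+o(1))\sqrt k)$, by a theorem of Darrow [4, Theorem 1.1].

## 5 Appendix

Unless another sense is indicated, limits of $m$-term sums are locally uniform on $\mathbb C^d$. We pass to subsequences without changing notation. Let $M(g,R)$ be the maximum of $|g|$ on the ball of radius $R$ about $0$ in $\mathbb C^d$.

The first lemma uses Frobenius's factorization of a differential operator by Wronskians. Wronskians were used to count zeros of similar sums in [11].

**Lemma 5.1** *If $g$ is a $k$-term sum with all $\|\theta_j\|\le B$, then for $R\ge1$*
$$M(g,R)\le e^{C(R+BR^2)}M(g,1),$$
*where $C$ depends only on $k$.*

*Proof.* Restrict $g$ to a complex line through $0$, with a unit direction vector. It becomes a combination of linearly independent functions $e^{q_1(\zeta)},\dots,e^{q_m(\zeta)}$, where $m\le k$ and the $q_j$ are quadratics with coefficients bounded by $B$.

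The Wronskian of the first $j$ functions is $W_j=P_je^{q_1+\dots+q_j}$, where $P_j\ne0$ is a polynomial of degree at most $k^2$. Put $W_0=P_0=1$ and $y_j=W(e^{q_1},\dots,e^{q_j},g)/W_j$. Then $y_0=g$, $y_m=0$ and
$$y_j=y_{j-1}'-r_jy_{j-1},\qquad r_j=q_j'+P_j'/P_j-P_{j-1}'/P_{j-1}.\tag{4}$$
Indeed, both sides apply to $g$ the monic operator of order $j$ that annihilates $e^{q_1},\dots,e^{q_j}$.

The $P_j$ have at most $k^3$ zeros in all. Put $\delta=1/(2k^3+2)$. Choose $\eta\in[-\frac12,\frac12]$ and $R'\in[R,R+1]$ so that the line $\operatorname{Im}\zeta=\eta$ and the circle $|\zeta|=R'$ stay at distance at least $\delta$ from these zeros. Cauchy's estimates and (4), used in the disc of radius $\delta/2$ about $i\eta$, give $|y_j(i\eta)|\le C(1+B)^kM(g,1)$.

Now follow the line from $i\eta$ to the circle, and go once around the circle. This path has length at most $16R$, and on it $|r_j|\le C(1+BR)$. Gronwall's inequality for the system (4) gives the required bound on the circle. The maximum principle gives it inside. ∎

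By Montel's theorem, $k$-term sums with bounded parameters and bounded $M(g_n,1)$ thus have a convergent subsequence. If $M(g_n,1)=1$, its limit is nonzero.

Part (ii) of the next lemma is due to Kalai, Moitra and Valiant [7], and the proof of (i) adapts their deconvolution argument.

**Lemma 5.2** *Let $d=1$.*

*(i) If $G_1,\dots,G_m$ are distinct functions $e_\theta$ with $a>0$, then every nonzero element of the $(2m+1)$-dimensional space $V=\operatorname{span}\{1,G_j,xG_j:j\le m\}$ has at most $2m$ real zeros.*

*(ii) An $m$-term sum has at most $2m-2$ sign changes.*

*Proof.* The dimension follows from (1). Let $H_t$ be the centred normal density of variance $t$. We first show by induction on $m$ that every function
$$g=\alpha_0+\sum_{j=1}^m(\alpha_j+\beta_j\partial)H_{t_j}(x-c_j)$$
has at most $2m$ sign changes. The case $m=0$ is clear. Sign changes survive small perturbations, so we may assume $t_1>\dots>t_m$.

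Obtain $g_\varepsilon$ by replacing each $t_j$ with $t_j-t_m+\varepsilon$, and let $h_\varepsilon$ be $g_\varepsilon$ without its last term. After perturbing $\alpha_0$ and possibly replacing $g$ by $-g$, we may assume that $\alpha_0\ne0$, that $h_0$ has only simple zeros, and that $h_0>0$ on a compact interval $U$ centred at $c_m$.

Outside $U$, $g_\varepsilon\to h_0$ uniformly together with the first derivative, and $h_0\to\alpha_0$ at infinity. By induction, $g_\varepsilon$ has at most $2m-2$ zeros there for small $\varepsilon$. On $U$ write $g_\varepsilon=h_\varepsilon-L_\varepsilon e^{-(x-c_m)^2/(2\varepsilon)}$ with $L_\varepsilon$ affine. Its zeros there lie in the interval where $L_\varepsilon>0$, and they are zeros of
$$\log L_\varepsilon-\frac{(x-c_m)^2}{2\varepsilon}-\log h_\varepsilon.$$
This function is strictly concave for small $\varepsilon$, so it has at most two zeros. Finally, $g=H_{t_m-\varepsilon}*g_\varepsilon$, and Gaussian convolution does not increase the number of sign changes of a bounded continuous function [8]. This completes the induction.

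Suppose a nonzero $g\in V$ has $z_1$ zeros of odd order and $z_2$ of even order. Adding a small constant of suitable sign keeps the former and splits at least half of the latter in two. Hence $z_1+z_2\le2m$, which is (i). For (ii), perturb the $a_j$ to be distinct, divide by the term with the smallest $a_j$, and apply (i). ∎

**Lemma 5.3** *A nonzero limit $h$ of a merging sequence $g_n$ of $m$-term sums is a polynomial of order at most $m-1$. The set of all limits of such sequences is $\mathcal P_d(m)$.*

*Proof.* Let $d\ge2$. Call $\omega\in\mathbb C^d$ *null* if $\omega\cdot\omega=0$. For null $\omega$ and any $z\in\mathbb C^d$,
$$X(z+\zeta\omega)=X(z)+\zeta\,(\omega,-2\omega\cdot z).$$
So $g_n(z+\zeta\omega)$ is a combination of $m$ exponentials $e^{\lambda_{jn}\zeta}$ with $\lambda_{jn}\to0$. It is annihilated by $\prod_j(\partial_\zeta-\lambda_{jn})$, and in the limit $\partial_\omega^mh=0$. Null vectors span $\mathbb C^d$, so $h$ is a polynomial.

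Write $h=P\circ X$ with $P(x,t)$ of least degree $r$, and let $P_r$ be its leading form. The coefficient of $\zeta^r$ in $h(z+\zeta\omega)$ is $P_r(\omega,-2\omega\cdot z)$. If $r\ge m$, it vanishes. Then $P_r(\omega,t)=0$ for all null $\omega$ and all $t$. Since $x\cdot x$ is square-free for $d\ge2$, we get $P_r=(x\cdot x)S$ with $S$ real of degree $r-2$. Replacing $P_r$ by $-tS$ preserves $P\circ X$ and lowers the degree, a contradiction.

Let $d=1$. Lemma 5.1 applied to $g_n(s\,\cdot)$ gives $M(h,2s)\le e^{2C}M(h,s)$ for all $s>0$. So $h$ is a polynomial, of degree $N$ say. Put
$$T_sg(x)=\int g(x+isy)H_1(y)\,dy.$$
As $s\to\infty$, $s^{-N}(T_sh)(sx)$ tends to a nonzero multiple of the Hermite polynomial $\int(x+iy)^NH_1(y)\,dy$, which has $N$ simple real zeros. Fix $s$ so that $T_sh$ has $N$ sign changes. For $2as^2<1$,
$$T_se_\theta(x)=(1-2as^2)^{-1/2}\,e_\theta(x)\exp\Big(-\frac{s^2(v-2ax)^2}{2(1-2as^2)}\Big),$$
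so $T_sg_n$ is an $m$-term sum for large $n$. Lemma 5.1 with $B\to0$ and dominated convergence give $T_sg_n\to T_sh$ pointwise. Lemma 5.2(ii) now yields $N\le2m-2$.

In every dimension the limits thus have degree at most $2m-2$, so they belong to $\mathcal P_d(m)$. Conversely, let the Taylor polynomials of degree $2m-2$ of a merging sequence $g_n$ tend to $p$. If $M(g_n,1)$ were unbounded, a subsequence of $g_n/M(g_n,1)$ would tend to a nonzero polynomial of degree at most $2m-2$ with zero Taylor polynomial. So $M(g_n,1)$ is bounded, and every subsequential limit of $g_n$ equals $p$. ∎

**Lemma 5.4** *Every $f\in cl(\mathcal F_d(\gamma,k))$ is the restriction to $I^d$ of a limit of $k$-term sums whose parameters lie in $\Theta$ and converge.*

*Proof.* Let networks $g_n$ tend to $f$ on $I^d$. We may assume that each $\theta_{jn}$, and each difference $\theta_{in}-\theta_{jn}$, either converges or tends to infinity in norm. Group the indices into classes $J$ with convergent differences, and let $J_0$ be the possibly empty class of convergent parameters. Put $\eta_{J_0n}=0$. For each other class put $\eta_{Jn}=\theta_{jn}$ with a fixed $j\in J$.

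Along a subsequence, each class contributes zero either always or never; discard the former. Write the contribution of $J$ as $e^{q_{Jn}}h_{Jn}$, where $q_{Jn}=\kappa_{Jn}+\eta_{Jn}\cdot X$ with $\kappa_{Jn}\in\mathbb R$, and $M(h_{Jn},1)=1$. By Lemma 5.1 we may assume $h_{Jn}\to h_J\ne0$.

The polynomials $q_{Jn}-q_{J'n}$ for $J\ne J'$, and $q_{Jn}$ for $J\ne J_0$, have coefficient norms tending to infinity. Divided by these norms, they converge along a subsequence to nonzero polynomials. Almost every $x\in I^d$ avoids the zeros of these limits and of the $h_J$. At such an $x$ each of the listed polynomials tends to $+\infty$ or $-\infty$, so one contribution dominates all the others.

Since $g_n(x)$ is bounded, all contributions are bounded at $x$. This forces $q_{Jn}(x)\to-\infty$ for $J\ne J_0$, and it bounds $e^{\kappa_{J_0n}}$ if $J_0$ is present. Thus the contribution of $J_0$ (zero if absent) has a convergent subsequence. Its limit equals $f$ almost everywhere on $I^d$, hence everywhere on $I^d$. ∎

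**Proof of Theorem 3.1.** Let $p\in\mathcal P_d(m)$, and take a merging sequence $g_n\to p$ by Lemma 5.3. If $\theta=(v,a)$ with $a>0$, then $e_\theta g_n\in\mathcal F_d(\gamma,m)$ for large $n$. So $pe_\theta\in cl(\mathcal F_d(\gamma,m))$, and letting $a\downarrow0$ covers $a=0$. This proves sufficiency.

For necessity, take the sequence from Lemma 5.4 and group its terms by the limits $\theta_i$ of their parameters. It becomes $\sum_ie_{\theta_i}u_{in}$, where $u_{in}$ is a merging sequence of $m_i$-term sums and $\sum_im_i\le k$. If $\max_iM(u_{in},1)$ were unbounded, division by it and Lemmas 5.1 and 5.3 would give a relation contradicting (1). Hence $u_{in}\to p_i\in\mathcal P_d(m_i)$ along a subsequence. We drop the zero limits, and Lemma 5.3 gives (3).

The polynomial $\|x\|^{2n}=\lim_{\varepsilon\to0}\big((e^{\varepsilon\|x\|^2}-1)/\varepsilon\big)^n$ has order $n$ and lies in $\mathcal P_d(n+1)$. So all orders allowed by (3) occur.

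For $d=1$ it remains to show that $\mathcal P_1(n+1)$ contains every polynomial of degree at most $2n$. Let $p$ be the coefficient of $\varepsilon^n$ in
$$\Big(\sum_{j=0}^nw_j\varepsilon^j\Big)\exp\Big(\varepsilon x^2+x\sum_{j=1}^nv_j\varepsilon^j\Big).$$
It is a limit of $n$-th divided differences in $\varepsilon$, so $p\in\mathcal P_1(n+1)$. Order the unknowns as $w_0,v_1,w_1,\dots,v_n,w_n$. Up to polynomials in earlier unknowns, the coefficient of $x^{2n-2j}$ in $p$ is $w_j/(n-j)!$, and that of $x^{2n-2j+1}$ is $w_0v_j/(n-j)!$. Hence every polynomial of degree exactly $2n$ arises. The set $\mathcal P_1(n+1)$ is closed by a diagonal argument, so it contains those of lower degree too. ∎

The next lemma says that $d+1$ units are too few to exploit any linear relation between parameter derivatives. Analytic functions of algebra elements and of matrices are defined by the holomorphic functional calculus.

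**Lemma 5.5** *Let $\phi$ be real-analytic near $[0,\infty)$ and not a polynomial. If $d=1$, assume also that $\phi'$ has no zero in $[0,\infty)$. Let $\mathcal A$ be a commutative unital real algebra of dimension at most $d+1$, generated by elements $c_1,\dots,c_d$ with real spectra and an element $a$ with positive spectrum. Put $U(x)=a\sum_l(x_l-c_l)^2$. If a linear functional $\mu$ satisfies $\mu(\phi(U(x)))=0$ on $I^d$, then $\mu=0$.*

*Proof.* By analyticity the identity holds on $\mathbb R^d$. Suppose $\mu\ne0$. After factoring out the largest ideal contained in $\ker\mu$, we may assume that $\mu$ vanishes on no nonzero ideal.

*Case 1: $1,c_1,\dots,c_d$ are linearly dependent.* After a Euclidean motion, $c_d=0$. Write $c=(c_1,\dots,c_{d-1})$, $y=(x_1,\dots,x_{d-1})$ and $t=\|x\|^2$. Then $U=a(t-2y\cdot c+c\cdot c)$, and $(y,t)$ varies freely in the open set $t>\|y\|^2$. Applying $\partial_y^\alpha\partial_t^{N-|\alpha|}$ gives
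$$\mu\big(c^\alpha a^N\phi^{(N)}(U)\big)=0\qquad(|\alpha|\le N).$$
Fix $N$ so large that these $c^\alpha$ span the subalgebra $\mathbb R[c]$. That subalgebra contains a common eigenvector $z\ne0$, with $c_lz=c_l^0z$ and $c_l^0\in\mathbb R$. On the ideal $z\mathcal A$ the element $U$ acts as $sa$, where $s=t-2y\cdot c^0+\|c^0\|^2$ takes all positive values. Thus $\mu(za^N\phi^{(N)}(sa))=0$ for all $s>0$.

Expanding at $s=0$, we find $\mu(za^n)=0$ for the infinitely many $n\ge N$ with $\phi^{(n)}(0)\ne0$. But for all $n\ge0$ we have $\mu(za^n)=\sum_iR_i(n)a_i^n$, with polynomials $R_i$ and distinct $a_i>0$. Such a sequence is either identically zero or eventually nonzero. Hence $\mu$ vanishes on the ideal $z\mathcal A=z\mathbb R[a]$, a contradiction.

*Case 2: $1,c_1,\dots,c_d$ form a basis of $\mathcal A$.* Put $Y(x)=a\phi'(U(x))$. Differentiation gives $\mu(Y(x)(c_l-x_l))=0$ for every $l$. So for every affine function $\ell$,
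$$\mu\big(Y(x)\,\ell(c_1,\dots,c_d)\big)=\ell(x)\,\mu(Y(x)).$$
Choose $\ell$ so that $z=\ell(c_1,\dots,c_d)$ is a common eigenvector of all the generators, with joint eigenvalue $(c^0,a^0)$. Then $\ell$ is not constant, because $\dim\mathcal A>1$. Also $\mu(z)\ne0$, because $\mathbb Rz$ is an ideal. The left side equals $a^0\phi'(a^0\|x-c^0\|^2)\mu(z)$, and it must vanish on the hyperplane $\ell=0$. So $\phi'$ vanishes on a half-line if $d\ge2$, and at a point if $d=1$. Both are excluded. ∎

**Proof of Theorem 3.3.** For a tuple $T=(C_1,\dots,C_d,A)$ write $\Psi_T(x)=\phi(A\sum_l(x_l-C_l)^2)$. On $K$-admissible tuples, $\Psi_T$ depends continuously on $T$, uniformly for $x\in I^d$. When $T$ has a common eigenbasis and joint eigenvalues in $K$, the function $u^T\Psi_Tw$ is a network with parameters in $K$. So all the stated functions lie in the closure.

Conversely, let $g_n\to f$ on $I^d$. We may assume that $g_n$ has exactly $m\le k$ distinct parameter points $\xi_{1n},\dots,\xi_{mn}\in K$ and that these converge. We use the usual multiplication operators of ideal interpolation (see [1]).

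Let $\Pi$ be the space of polynomials in $s_1,\dots,s_{d+1}$ of degree less than $m$ in each variable. Let $B_{ln}$ be multiplication by $s_l$ on $\Pi$, reduced modulo $\prod_j(s_l-\xi_{jn,l})$. These operators converge. The subspace $Z_n$ of polynomials vanishing at all the $\xi_{jn}$ has codimension $m$ and is invariant under them. We may assume that $Z_n\to Z$ in the Grassmannian.

Fix a complement $Y\cong\mathbb R^m$ of $Z$. For large $n$, let $\pi_n$ be the projection onto $Y$ along $Z_n$, and put
$$T_n=(\pi_nB_{ln}|_Y)_{l\le d+1},\qquad w_n=\pi_n1.$$
These have limits $\pi$, $T$ and $w$. Evaluation at the $\xi_{jn}$ is an isomorphism $Y\to\mathbb R^m$ that diagonalizes $T_n$ and sends $w_n$ to $(1,\dots,1)$. So $T$ is $K$-admissible, and $g_n=u_n^T\Psi_{T_n}w_n$ for some $u_n$.

For $P\in\Pi$ we have $P(T_n)w_n=\pi_nP$, hence $P(T)w=\pi P$. Thus $w$ is a cyclic vector of the commutative algebra $\mathcal A=\mathbb R[T]$, and $y\mapsto yw$ is a linear isomorphism $\mathcal A\to Y$. Lemma 5.5, applied to $\mu(y)=u^Tyw$, shows that the linear map $u\mapsto u^T\Psi_Tw\in C(I^d)$ is injective. The maps $u\mapsto u^T\Psi_{T_n}w_n$ converge to it, so $u_n$ is bounded. A limit point $u$ gives $f=u^T\Psi_Tw$. If $m<k$, add a diagonal block with zero weights. ∎

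**Proof of Theorem 3.2.** A tuple with a common eigenbasis and joint eigenvalues in $\Theta$ gives a $k$-term sum lying in the closure. The inclusion follows by continuity.

Let $k\le d+1$. By Lemma 5.4 we may confine the parameters to a compact subset of $\Theta$. Repeat the preceding proof with $T=(V_1,\dots,V_d,A)$ and $\Psi_T=\exp(\sum_lx_lV_l-\|x\|^2A)$. To check injectivity, put $A'=A+1$ and $C_l=(2A')^{-1}V_l$. These generate the same algebra, and
$$e^{-\|x\|^2}\Psi_T(x)=\exp\Big(A'\sum_lC_l^2\Big)\exp\Big(-A'\sum_l(x_l-C_l)^2\Big).$$
The first factor on the right is invertible, so Lemma 5.5 applies with $\phi(s)=e^{-s}$, also for $d=1$.

Now let $k\ge d+2$. Put $p=\sum_ll\,x_l^3$ and $f=p+\sum_{i=1}^{k-d-2}e_{\theta_i}$, with distinct nonzero $\theta_i\in\Theta$. By (2) and Theorem 3.1, $f$ lies in the closure. Suppose that $f\in\mathcal M_d(k)$, and split $\mathbb R^k$ into the joint generalized eigenspaces $E_\theta$.

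The space $E_\theta$ contributes $(P_\theta\circ X)e_\theta$, where $P_\theta(x,t)=u^T\exp(\sum_lx_lN_l+tN_0)w_\theta$ with commuting nilpotent operators $N_l$ on $E_\theta$. Differentiating $P_\theta$ only changes the vector $w_\theta\in E_\theta$, so $\dim\mathcal D(P_\theta)\le\dim E_\theta$. By (1), each $E_{\theta_i}$ is nonzero and $P_0\circ X=p$. Hence $\dim\mathcal D(P_0)\le d+2$. We reach a contradiction by proving that
$$P\circ X=p\quad\text{implies}\quad\dim\mathcal D(P)\ge2d+2.$$

Give each $x_l$ weight 1 and $t$ weight 2. Let $P^*$ be the component of $P$ of highest weight $D$; then $D\ge3$. Since $P^*=\lim_{s\to\infty}s^{-D}P(sx,s^2t)$, we have $\dim\mathcal D(P^*)\le\dim\mathcal D(P)$. The space $\mathcal D(P^*)$ is graded by weight. Its parts of weights $0$ and $D$ have dimension one. Its parts of weights $1$ and $D-1$ both have dimension equal to the rank of the matrix $(\partial_{x_l}\partial^\alpha P^*)$, where $\alpha$ runs over the multi-indices of weight $D-1$. So it suffices to show that the $d$ derivatives $\partial_{x_l}P^*$ are linearly independent.

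Suppose $\partial_vP^*=0$ with $0\ne v\in\mathbb R^d$. If $D>3$, then $P^*\circ X=0$, so $t+\|x\|^2$ divides $P^*$. Then $P^*$ has degree at least two in the direction $v$, which is impossible.

If $D=3$, then $p=P^*\circ X$ is invariant under reflection in $v^\perp$. The nonzero quadratic form $\partial_vp=3\sum_ll\,v_lx_l^2$ is then odd under this reflection. So it equals $(v\cdot x)(v'\cdot x)$ with $0\neq v'\perp v$, and it has rank two and trace zero. Therefore $v$ has exactly two nonzero coordinates $v_i,v_j$, and $iv_i=-jv_j$. The form is then a multiple of $(x_i-x_j)(x_i+x_j)$. As $v\cdot x$ divides it, $|v_i|=|v_j|$. This gives $i=j$, a contradiction. ∎

**Proof of Theorem 4.1.** Let $f=\sum_ip_ie_{\theta_i}$ be as in Theorem 3.1, with $\theta_i=(v_i,a_i)$. If $\nu$ is orthogonal to all the $n_j$, then $\partial_\nu f=0$. By (1),
$$\partial_\nu p_i+p_i\,\nu\cdot(v_i-2a_ix)=0.$$
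Comparing degrees gives $a_i=0$, $\nu\cdot v_i=0$ and $\partial_\nu p_i=0$. So $F$ has the stated form, and we extend it to $\mathbb C^r$ by this formula. Splitting $\mathcal D(F)$ into generalized eigenspaces of the derivatives gives $\dim\mathcal D(F)=\sum_i\dim\mathcal D(P_i)$.

Choose orthonormal vectors $o_1,\dots,o_{2r}$ whose first $r$ members have the same span as the $n_j$. The complex span $W$ of the vectors $o_j+io_{r+j}$ consists of null vectors, and $z\mapsto(n_j\cdot z)_j$ maps it isomorphically onto $\mathbb C^r$. On $W$ we have $e_\theta(z)=e^{v\cdot z}$. By Lemma 5.4, $F$ is therefore a locally uniform limit of combinations of $k$ complex exponentials. Any $k+1$ derivatives of such a combination are linearly dependent, and this property passes to the limit. Hence $\dim\mathcal D(F)\le k$.

For the converse it suffices to approximate each polynomial $P$ by $\dim\mathcal D(P)$ real exponentials. For $r=1$ use $P((e^{\varepsilon y}-1)/\varepsilon)$. For $r=2$, the proof of [6, Proposition 2.4] shows that the pair $(\partial_1,\partial_2)$ acting on $\mathcal D(P)$ is a limit of pairs $(A_n,B_n)$ with a common real eigenbasis. The required sums are $[e^{y_1A_n+y_2B_n}P](0)\to P(y)$. ∎

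**Proof of Theorem 4.2.** By Theorem 4.1, the closure contains all polynomials of degree at most $k-1$ in $v\cdot x$. Since $\sigma^{(r-1)}$ is Lipschitz, Jackson's theorem [3] gives the upper bound.

For the lower bound, take an interior point $x^0$ of $I^d$ at which the jump occurs. Take orthonormal $o,o'$ with $v\cdot o=-v\cdot o'>0$. For some $\rho>0$, the square of points $x^0+so+yo'$ with $|s|,|y|\le\rho$ lies in $I^d$, and on it the perceptron equals $\tau(s-y)$, where
$$\tau(u)=\kappa u_+^r+\tau_0(u),\qquad\kappa\ne0,\quad\tau_0\in C^r[-2\rho,2\rho].$$
Let $g\in\mathcal F_d(\gamma,k)$ have error $\varepsilon$. On the square, each unit is a Gaussian in $s$ times a function of $y$. So on $[-\rho,\rho]$ all the translates $\tau(\cdot-y)$ with $|y|\le\rho$ lie within $\varepsilon$ of a single space $V$ from Lemma 5.2(i), of dimension $N\le2k+1$.

The subspace $V_0=\{u\in V:u(2\rho)=0\}$ has dimension $N-1$, and its nonzero elements have at most $N-2$ zeros in $[-\rho,\rho]$. Apply the alternation theorem for Haar spaces [3] to the best approximation of $1$ from $V_0$. The normalized error is an element $T\in V$ with $|T|\le1$ on $[-\rho,\rho]$ that takes the values $\pm1$ alternately at $N$ points. Put $h=\rho/((2k+2)(r+1))$. These points cut $[-\rho,\rho]$ into at most $2k+2$ intervals, so one of them has length at least $2(r+1)h$. Let $y_1$ be its left end and $y_2=y_1+(r+1)h$.

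The spline $S(u)=\sum_{j=0}^{r+1}(-1)^j\binom{r+1}j(u-j)_+^r$ vanishes outside $(0,r+1)$, and $S(1)=1$. The $(r+1)$-th differences of $\tau_0$ with step $h$ are $o(h^r)$ uniformly. Taking these differences of the translates of $\tau$, we see that $S_i=S((\cdot-y_i)/h)$, for $i=1,2$, lies within
$$\eta=\frac{2^{r+1}\varepsilon}{|\kappa|h^r}+o(1)$$
of $V$. The term $o(1)$ tends to zero as $k\to\infty$, independently of $g$.

Suppose $\eta<1/4$. Then some $u\in V$ is at distance less than $1$ from $2(S_1-S_2)$. The latter function vanishes at the $N$ alternation points, and equals $2$ at $y_1+h$ and $-2$ at $y_2+h$. So one of $T+u$ and $T-u$ alternates in sign at $N+2$ points, contrary to Lemma 5.2(i). Hence $\eta\ge1/4$, which gives $\varepsilon\ge ck^{-r}$ for large $k$. The distance is nonincreasing in $k$, so a smaller $c$ serves for all $k$. ∎

## References

1. C. de Boor, B. Shekhtman: On the pointwise limits of bivariate Lagrange projectors. *Linear Algebra and its Applications*, 429, 311–325 (2008).
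2. D. Braess: *Nonlinear Approximation Theory*. Berlin: Springer (1986).
3. E. W. Cheney: *Introduction to Approximation Theory*. New York: McGraw-Hill (1966).
4. D. Darrow: Sharp Gaussian approximation on the line. arXiv:2612.31705 (2026).
5. T. A. Driscoll, B. Fornberg: Interpolation in the limit of increasingly flat radial basis functions. *Computers and Mathematics with Applications*, 43, 413–422 (2002).
6. D. Fernández, E. Zuazua: Adaptive Gaussian approximation of elliptic problems. arXiv:2612.04331 (2026).
7. A. T. Kalai, A. Moitra, G. Valiant: Efficiently learning mixtures of two Gaussians. In *Proceedings of STOC'10* (pp. 553–562). ACM (2010).
8. S. Karlin: *Total Positivity*, Vol. I. Stanford University Press (1968).
9. V. Kůrková: Approximation of functions by Gaussian RBF networks with bounded number of hidden units. In *Proceedings of ESANN'95* (pp. 321–326). Brussels: D-Facto (1995).
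10. V. Kůrková, R. Neruda: Uniqueness of functional representations by Gaussian basis function networks. In *Proceedings of ICANN'94* (pp. 471–474). London: Springer (1994).
11. M. Voorhoeve, A. J. van der Poorten: Wronskian determinants and the zeros of certain functions. *Indagationes Mathematicae*, 37, 417–424 (1975).
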